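\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Single Wide and Deep Neural Network\\ Is Optimal for Every Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can one neural network, trained until it fits its data, approach the smallest possible classification error on every distribution? Radhakrishnan, Belkin and Uhler proved that infinitely wide and deep networks do so when the inputs have a density on the non-negative part of a sphere and the activation is matched to the dimension. We remove both restrictions. The infinitely wide and deep network with activation $\phi(t)=t+1/(1+e^{-t})$ is almost surely Bayes optimal for every distribution on $\R^d\times\{-1,1\}$ and every $d$. It is also consistent for regression whenever the labels are square integrable. Nothing in the network depends on the dimension or the sample size. More generally, for activations $\phi(t)=t+g(t)$ with $g$ sigmoidal, these conclusions hold exactly when $\int (g')^2<\int g'$. The reason is that the Neural Tangent Kernel of such a network converges with depth to a rich continuous kernel plus a finite jump on the diagonal, which acts as a ridge. For data on the sphere we also obtain polynomial rates that adapt to the intrinsic dimension and are minimax optimal at a smoothness set by the activation, and we show that an explicit finite depth suffices.
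\end{abstract}

\section{Introduction}

A learning rule is \emph{Bayes optimal}, or \emph{consistent}, for a distribution if its probability of error tends to the least possible value as the sample grows. It is \emph{universally consistent} if this happens for all distributions. Classical rules such as $k$-nearest neighbors have this property once a smoothing parameter is scheduled with the sample size~\cite{Stone77,DGL}. Neural networks are often trained with no such parameter, until they interpolate noisy labels. Whether they can then be universally consistent is a basic question.

The closest earlier work is that of Radhakrishnan, Belkin and Uhler~\cite{RBU}, who study fully connected networks in the Neural Tangent Kernel (NTK) regime~\cite{Jacot} as the depth tends to infinity. Their main theorem concerns inputs with a density on $\cS^d_+$, the non-negative part of the unit sphere $\cS^d\subset\R^{d+1}$. It gives Bayes optimality when, for $Z\sim\mathcal N(0,1)$,
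\begin{equation}\label{eq:RBU}
\E[\phi(Z)^2]=1,\qquad \E[\phi(Z)]=0,\qquad \E[\phi'(Z)]\neq0,\qquad -\frac{\log\big(\E[\phi'(Z)]^2\big)}{\log \E[\phi'(Z)^2]}=\frac d2 .
\end{equation}
The network then behaves like the Hilbert kernel rule~\cite{DGK}, which weights labels by $\|x-\tx\|^{-d}$. That rule is fragile and slow. Any other exponent makes it inconsistent~\cite{BKS}, so the dimension of the data must be known exactly, and its squared error decays only like $1/\log n$~\cite{MitraSire}. Networks satisfying Eq.~\eqref{eq:RBU} also fail at regression, because their output tends to zero away from the training set.

Other positive results adjust the method to the sample size $n$. In~\cite{JLT,DrewsKohler}, training is stopped after a prescribed number of steps. Interpolation with standard kernels, including ReLU NTKs of fixed depth, is inconsistent for regression in fixed dimension~\cite{RakhlinZhai,Haas}. Haas, Holzm\"uller, von Luxburg and Steinwart~\cite{Haas} overcome this by adding a narrow spike to the kernel, which corresponds to adding a small, fast oscillation to the activation. The height and width of their spike change with $n$, and their consistency theorem assumes that balls of radius $r$ have probability $O(r^{\beta})$ for some $\beta>0$.

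We show that a fixed network needs none of these adjustments or assumptions. We keep the architecture, the training procedure and the limit of~\cite{RBU}, and take as activation the identity plus a sigmoid $g$. Our results are governed by the number $\kappa=\int (g')^2/\int g'$, which is $1/6$ for the logistic function. When $\kappa<1$ we prove the following.
\begin{enumerate}
\item \emph{Optimality for all distributions.} In every dimension, the infinitely wide and deep classifier is almost surely Bayes optimal. The inputs may be unnormalized, unbounded, discrete or singular. The same network is universally consistent for regression (Theorem~\ref{thm:main}).
\item \emph{Polynomial rates.} Let $s=2/(2+\kappa)$. For atomless inputs on a subset of the sphere of dimension $d_0$ and an $s$-H\"older target, the squared error is $O(n^{-2s/(2s+d_0)})$. This is the minimax rate, and it is attained for all $d_0$ at once (Theorem~\ref{thm:rates}).
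\item \emph{Finite depth.} For classification on the sphere, every depth above an explicit function of the training inputs gives universal consistency and the same rates (Theorem~\ref{thm:finite}).
\end{enumerate}
When $\kappa\ge1$ optimality fails (Proposition~\ref{prop:fail}), so the condition is sharp. To our knowledge, these are the first interpolating networks shown to be universally consistent with no dependence on the dimension or the sample size.

Two known ideas help to explain the result. A kernel with excess mass on its diagonal interpolates like ridge regression; the excess can come from high dimension~\cite{LiangRakhlin} or be inserted by hand~\cite{Haas}. Also, a deep kernel stays expressive if its layers are close enough to linear. Stable ResNets~\cite{StableResNet} arrange this through layer-dependent scalings and obtain continuous limiting kernels. Our contribution is to show that one activation, repeated unchanged in every layer, produces both effects, and to compute the resulting ridge and smoothness.

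\section{Infinitely Wide and Deep Networks with Leaky Sigmoid Activations}

We use fully connected networks without biases, in the NTK parametrization with standard Gaussian weights. Their infinite width kernel is given by the following recursion~\cite{Jacot}.

\begin{definition}
For $x,\tx\in\R^d$, put $\Sigma^{(0)}(x,\tx)=K^{(0)}(x,\tx)=x^T\tx$. The \textbf{NTK} $K^{(L)}$ of the network with $L$ hidden layers and activation $\phi$ is defined by
\begin{equation}\label{eq:ntk}
\Sigma^{(L+1)}(x,\tx)=\E[\phi(U)\phi(V)],\qquad
K^{(L+1)}(x,\tx)=\Sigma^{(L+1)}(x,\tx)+K^{(L)}(x,\tx)\,\E[\phi'(U)\phi'(V)],
\end{equation}
where $U,V$ are the values at $x,\tx$ of a centered Gaussian process with covariance $\Sigma^{(L)}$.
\end{definition}

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\R^d\times\R$. Write $\mu$ for the law of $X$, $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, $f(x)=\E[Y\mid X=x]$ and $v(x)=\Var(Y\mid X=x)$. As in~\cite{RBU}, we identify an infinitely wide network trained to convergence on the square loss, with its initial output removed, with the least squares fit of minimum norm
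\[
f_n^{(L)}(x)=(Y_1,\dots,Y_n)\,\big(K_n^{(L)}\big)^{+}\,\big(K^{(L)}(X_i,x)\big)_{i\le n}.
\]
Here $K_n^{(L)}$ is the Gram matrix of the inputs, and the pseudoinverse allows for repeated inputs. There is no regularization. The infinitely wide and deep regressor and classifier are
\begin{equation}\label{eq:predictors}
f_n(x)=\lim_{L\to\infty}f_n^{(L)}(x),\qquad m_n(x)=\lim_{L\to\infty}\sign f_n^{(L)}(x).
\end{equation}
Where the second limit is zero or does not exist, $m_n$ may return either label. For $Y\in\{-1,1\}$, let $\cE(m)$ be the probability of error of a classifier $m$, given the training data, minus the Bayes error. Optimality means $\cE(m_n)\to0$.\footnote{This is the usual definition~\cite{DGL}. The formal statement in~\cite{RBU} is that $m_n(x)$ converges in probability at almost every $x$, which implies $\cE(m_n)\to0$ in probability. We prove $\cE(m_n)\to0$ almost surely and make no pointwise claim.}

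\begin{definition}
A \textbf{leaky sigmoid} is a function $\phi(t)=t+g(t)$ with $g(t)=\int_{-\infty}^t w$, where $w\ge0$ has bounded variation, $\int(1+|t|)w(t)\,dt<\infty$ and $g(0)>0$. We take $\phi'=1+w$ and set
\[
\gamma=\frac1{\sqrt{2\pi}}\int w,\qquad \kappa=\frac{\int w^2}{\int w},\qquad s=\frac{2}{2+\kappa},\qquad
\lambda=\begin{cases}\kappa/(1-\kappa)&\text{if }\kappa<1,\\ \infty&\text{if }\kappa\ge1.\end{cases}
\]
\end{definition}

The taxonomy in~\cite{RBU} is derived under the normalization $\E[\phi(Z)^2]=1$, which keeps the variance constant across layers. Leaky sigmoids do not satisfy it, and rescaling them would change the network. Their variance grows like $L^2$, and this produces a limit of a different kind.

\begin{theorem}\label{thm:kernel}
For every leaky sigmoid and every input dimension, there is a continuous positive semidefinite kernel $k$ with $k(x,x)=1$ and the following properties.
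\begin{enumerate}
\item[(a)] For all inputs $x,\tx$,
\[
\lim_{L\to\infty}\frac{K^{(L)}(x,\tx)}{\gamma^2L^3}=\begin{cases}k(x,\tx)&\text{if }x\ne\tx,\\ 1+\lambda&\text{if }x=\tx.\end{cases}
\]
\item[(b)] The reproducing kernel Hilbert space (RKHS) $\cH$ of $k$ is dense in $L^2(\mu)$ for every Borel probability measure $\mu$.
\item[(c)] For unit vectors, $c\|x-\tx\|^{2s}\le 1-k(x,\tx)\le C\|x-\tx\|^{2s}$, where $c,C>0$ depend only on $\phi$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:kernel} in Supplementary Information~\ref{app:kernel}. It divides leaky sigmoids into two cases, according to whether the jump $\lambda$ is finite.

\subsection*{Case 1 ($\kappa<1$) networks are optimal for every distribution.}

Let $\cX$ be the set of distinct training inputs, let $\bar y(x)$ be the average label at $x\in\cX$, and let $G$ be the Gram matrix of $k$ on $\cX$. By Theorem~\ref{thm:kernel}(a), the rescaled Gram matrix of $K^{(L)}$ on $\cX$ tends to the invertible matrix $G+\lambda I$. For large $L$, the function $f_n^{(L)}$ is therefore the minimum norm interpolant of $\bar y$. Passing to the limit,
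\begin{equation}\label{eq:limit}
f_n(x)=\begin{cases}\bar y(x)&\text{if }x\in\cX,\\ h_n(x)&\text{if }x\notin\cX,\end{cases}
\qquad\text{where}\qquad h_n(x)=\bar y^T(G+\lambda I)^{-1}k(\cX,x).
\end{equation}
So the network fits its training data, and elsewhere it agrees with kernel ridge regression. This leads to our main result.

\begin{theorem}\label{thm:main}
Let $\phi$ be a leaky sigmoid with $\kappa<1$, let $d\ge1$ be arbitrary, and let $m_n$ and $f_n$ be as in Eq.~\eqref{eq:predictors}.
\begin{enumerate}
\item[(a)] For every distribution on $\R^d\times\{-1,1\}$, we have $\cE(m_n)\to0$ almost surely.
\item[(b)] For every distribution on $\R^d\times\R$ with $\E[Y^2]<\infty$, we have $\E\|f_n-f\|_\mu^2\to0$.
\end{enumerate}
\end{theorem}

The proof is in Supplementary Information~\ref{app:main}. Under a smoothness assumption we can also bound the speed of convergence (proof in Supplementary Information~\ref{app:rates}).

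\begin{theorem}\label{thm:rates}
Let $\phi$ be a leaky sigmoid with $\kappa<1$, and let $0<\beta\le s$, $0<d_0\le d$ and $M\ge1$. Let $\mu$ be an atomless distribution on $\cS^d$ whose support can be covered, for each $r\in(0,1]$, by at most $Mr^{-d_0}$ balls of radius $r$ centered on $\cS^d$. Suppose that $|f|\le M$, $v\le M$ and $|f(x)-f(\tx)|\le M\|x-\tx\|^\beta$ on this support. Then
\[
\E\|f_n-f\|_\mu^2\le Cn^{-2\beta/(2s+d_0)}
\qquad\text{and, if }Y\in\{-1,1\},\qquad
\E[\cE(m_n)]\le Cn^{-\beta/(2s+d_0)},
\]
where $C$ depends only on $\phi,d,d_0,\beta$ and $M$.
\end{theorem}

For $\beta=s$ and integer $d_0$, these are the minimax rates for $s$-H\"older regression~\cite{Stone82} and classification~\cite{Yang99} on a cube of dimension $d_0$. Such a cube has a bi-Lipschitz embedding in $\cS^d$, so for large $M$ neither rate can be improved by any method.

The logistic function satisfies $g'=g(1-g)$, and hence $\int (g')^2=\int_0^1u(1-u)\,du=1/6$. This gives a concrete family.

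\begin{corollary}
For $0<b<6$, Theorems~\ref{thm:main} and~\ref{thm:rates} apply in every dimension to
\[
\phi(t)=t+\frac{b}{1+e^{-t}},\qquad\text{with}\quad \kappa=\frac b6,\quad \lambda=\frac{b}{6-b},\quad s=\frac{12}{12+b}.
\]
In particular, $b=1$ gives $\lambda=1/5$ and $s=12/13$, and every $s\in(2/3,1)$ arises from some $b$.
\end{corollary}

The limit in Eq.~\eqref{eq:limit} jumps at the training inputs. Networks of finite depth are continuous, and the next result shows that they inherit its guarantees (proof in Supplementary Information~\ref{app:finite}). Write $[t]=\max(-1,\min(1,t))$. Let $q_n$ be the least distance between distinct training inputs, capped at $1$, with $q_n=1$ if all inputs coincide.

\begin{theorem}\label{thm:finite}
Let $\phi$ be a leaky sigmoid with $\kappa<1$. Let $L_n$ be any measurable choice of depth with $L_n\ge(n^3/q_n)^{1/(1-\kappa)}$. For every $d$ and every distribution on $\cS^d\times[-1,1]$,
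\[
\E\big\|[f_n^{(L_n)}]-[f_n]\big\|_\mu^2\le C/n,
\]
where $C$ depends only on $\phi$. Consequently, for binary labels, $\E[\cE(\sign f_n^{(L_n)})]$ tends to zero for every distribution, and it obeys the rate in Theorem~\ref{thm:rates} under the assumptions made there.
\end{theorem}

\subsection*{Case 2 ($\kappa\ge1$) networks are bounded kernel smoothers and are not optimal.}

When the jump is infinite, the Gram matrix is asymptotically diagonal, as it is under Eq.~\eqref{eq:RBU}. Here, however, the kernel off the diagonal is bounded, so distant examples outvote close ones.

\begin{prop}\label{prop:fail}
Let $\phi$ be a leaky sigmoid with $\kappa\ge1$. For every $d\ge1$ there is a distribution, with noiseless labels and an input density on $\cS^d_+$, for which $\cE(m_n)\to1/4$ almost surely.
\end{prop}

The proof is in Supplementary Information~\ref{app:fail}.

\section{Outline of the Proofs of Theorems~\ref{thm:kernel} and~\ref{thm:main}}

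Let $\sigma_L$ be the standard deviation of a preactivation at depth $L$. Each layer adds about $\gamma$ to it, so $\sigma_L\sim\gamma L$. Because $g$ is bounded, the nonlinear part of layer $L$ carries a fraction $O(L^{-2})$ of the variance. These fractions are summable. The correlation between two inputs therefore converges without degenerating, and its limit is $k$.

The NTK also involves $\phi'=1+w$, and $w$ is concentrated in a window of length about $1$. One preactivation lands in this window with probability of order $1/L$. The preactivations of two different inputs both land there with probability of order $1/L^2$. Only the second series is summable, and this difference creates the jump. Its size comes from the following scalar recursion.

\begin{lemma}\label{lem:scalar}
Let $t_{L+1}=b_{L+1}+D_Lt_L$ for $L\ge1$, and put $P_L=\prod_{j=1}^{L-1}D_j$.
\begin{enumerate}
\item[(a)] If $b_L\to b$ and $D_L=1+O(L^{-2})$, then $t_L/L\to b$.
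\item[(b)] Suppose that $b_L=1$, $t_1>0$ and $0<D_L=1+\kappa/L+O(L^{-2}\log 2L)$ with $\kappa>0$. Then $P_L\asymp L^\kappa$. If $\kappa<1$, then $t_L=L/(1-\kappa)+O(L^\kappa)$. If $\kappa\ge1$, then $t_L/L\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the product $\prod_j\max(1,|D_j|)$ is finite, so $t_L=O(L)$. Hence $t_{L+1}-t_L=b_{L+1}+O(1/L)\to b$, and we take averages. In (b), summing logarithms gives $P_L=pL^\kappa(1+O(L^{-1}\log 2L))$ for some $p>0$. The recursion is solved by
\[
t_L=P_L\Big(t_1+\sum_{i=2}^LP_i^{-1}\Big).
\]
The bracket equals $L^{1-\kappa}/(p(1-\kappa))+O(1)$ if $\kappa<1$. It tends to infinity if $\kappa=1$, and it is at least $t_1$ if $\kappa>1$.
\end{proof}

For Theorem~\ref{thm:main} we must analyze Eq.~\eqref{eq:limit} with a ridge that does not grow with $n$, and with repeated inputs counted only once. We do so with standard tools: a leave-one-out argument in the spirit of~\cite{Zhang} for the mean squared error, and a covering argument for almost sure convergence. Both rest on the fact that a fixed number of eigenvalues of $G$ account for all but a small multiple of $n$ in its trace.

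\section{Discussion}

We have shown that one infinitely wide and deep network is optimal for classification on all distributions in all dimensions, and we have determined which leaky sigmoids have this property. We close with some consequences and limitations.

\textbf{Depth as Regularization.} Under Eq.~\eqref{eq:RBU}, optimality needs an exact match between the activation and the dimension. The condition $\kappa<1$ is an inequality that does not involve the data. It holds because depth supplies a ridge whose size is set by the shape of the activation.

\textbf{Regression at Infinite Depth.} The networks of~\cite{RBU} classify well and regress poorly. Theorem~\ref{thm:main}(b) shows that infinite depth does not force this separation. It disappears for suitable activations once the variance is allowed to grow across layers.

\textbf{Other Smoothness Classes.} Theorem~\ref{thm:rates} gives the minimax rate for one exponent $s\in(2/3,1)$ per activation. The kernels of~\cite{Haas}, which change with $n$, cover a wider range of smoothness up to logarithmic factors. We do not know whether a fixed activation can be minimax optimal at infinite depth for some $s>1$.

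\textbf{Finite Width.} All our results send the width to infinity first, and we have not tried to optimize the depth in Theorem~\ref{thm:finite}. We leave open how small a finite network with these guarantees can be.

\newpage
\appendix
\noindent{\huge\bfseries Supplementary Information}

\section{Preliminaries on Leaky Sigmoids}\label{app:prelim}

Throughout, $\phi$ is a leaky sigmoid and $Z\sim\mathcal N(0,1)$. Constants $c,C>0$ may change from line to line and depend only on $\phi$ unless we say otherwise. The symbol $\asymp$ means equality up to such constants.

For $\sigma>0$, let $a(\sigma)=\E[w(\sigma Z)]$. The quantity
\[
\sigma a(\sigma)=\frac1{\sqrt{2\pi}}\int w(t)e^{-t^2/(2\sigma^2)}\,dt
\]
is positive, nondecreasing in $\sigma$, and at most $\gamma$. Since $1-e^{-u^2/2}\le|u|$, $w$ is bounded and $\int|t|w<\infty$,
\begin{equation}\label{eq:moments}
\sigma a(\sigma)=\gamma+O(1/\sigma),\qquad \sigma\,\E[w(\sigma Z)^2]=\kappa\gamma+O(1/\sigma).
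\end{equation}
Put $g_\sigma(t)=g(t)-a(\sigma)t$. Gaussian integration by parts gives $\E[Zg(\sigma Z)]=\sigma a(\sigma)$. Thus $g_\sigma(\sigma Z)$ is the component of $g(\sigma Z)$ orthogonal to $Z$, and $\E[g_\sigma(\sigma Z)^2]\le\|g\|_\infty^2$.

\begin{lemma}\label{lem:layer}
Let $(U,V)$ be a centered Gaussian pair with standard deviations $\sigma,\tilde\sigma>0$ and correlation $\rho$. Write $a=a(\sigma)$ and $\tilde a=a(\tilde\sigma)$. Then
\begin{align*}
\E[\phi(U)\phi(V)]&=(1+a)(1+\tilde a)\sigma\tilde\sigma\rho+\E[g_\sigma(U)g_{\tilde\sigma}(V)],\\
\E[\phi'(U)\phi'(V)]&=(1+a)(1+\tilde a)+\Cov(w(U),w(V)).
\end{align*}
If $|\rho|<1$, then $|\Cov(w(U),w(V))|\le\gamma^2/(\sigma\tilde\sigma\sqrt{1-\rho^2})$.
\end{lemma}

\begin{proof}
Write $\phi(U)=(1+a)U+g_\sigma(U)$, and similarly for $V$. Since $\E[U\mid V]$ is a multiple of $V$, we have $\E[Ug_{\tilde\sigma}(V)]=0$, and the other cross term vanishes likewise. The second identity follows from $\phi'=1+w$. Finally, the density of $(U,V)$ is at most $1/(2\pi\sigma\tilde\sigma\sqrt{1-\rho^2})$. Hence both $\E[w(U)w(V)]$ and $a\tilde a$ lie between $0$ and the stated bound.
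\end{proof}

\begin{lemma}\label{lem:variance}
Let $\sigma_L(x)=\Sigma^{(L)}(x,x)^{1/2}$. For $L\ge1$ we have $\sigma_L(x)\ge\max(cL,\|x\|)$. Moreover $\sigma_L(x)=\gamma L+O(\log 2L)$, with a constant that may depend on $\|x\|$.
\end{lemma}

\begin{proof}
First, $\sigma_1\ge\E[\phi(\|x\|Z)]=\E[g(\|x\|Z)]\ge g(0)/2$. Whenever $\sigma_L>0$, Lemma~\ref{lem:layer} with $U=V$ gives
\begin{equation}\label{eq:varrec}
0\le\sigma_{L+1}^2-\big(\sigma_L+\sigma_La(\sigma_L)\big)^2\le\|g\|_\infty^2 .
\end{equation}
So $\sigma_L$ increases from $\sigma_0=\|x\|$. Since $\sigma a(\sigma)$ is positive and nondecreasing, each increment is at least $c$. Eqs.~\eqref{eq:moments} and~\eqref{eq:varrec} now give $\sigma_{L+1}-\sigma_L=\gamma+O(1/L)$, and we sum over $L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

For $L\ge1$, define
\[
\rho_L(x,\tx)=\frac{\Sigma^{(L)}(x,\tx)}{\sigma_L(x)\sigma_L(\tx)},\qquad
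T_L(x,\tx)=\frac{K^{(L)}(x,\tx)}{\sigma_L(x)\sigma_L(\tx)},\qquad
\theta_L(x)=\frac{(1+a(\sigma_L(x)))\,\sigma_L(x)}{\sigma_{L+1}(x)},
\]
and let $\Theta_L(x,\tx)=\theta_L(x)\theta_L(\tx)$. By Eq.~\eqref{eq:varrec} and Lemma~\ref{lem:variance}, uniformly in the inputs,
\begin{equation}\label{eq:theta}
(1+C/L^2)^{-1}\le\Theta_L\le1,\qquad\text{so}\qquad \prod_{L\ge1}\Theta_L\ge\tau
\end{equation}
for a constant $\tau>0$. By Lemma~\ref{lem:layer}, Eq.~\eqref{eq:ntk} becomes
\begin{equation}\label{eq:normalized}
\rho_{L+1}=\Theta_L\rho_L+e_L,\qquad T_{L+1}=\rho_{L+1}+D_LT_L,\qquad
D_L=\Theta_L\Big(1+\frac{\Cov(w(U),w(V))}{(1+a)(1+\tilde a)}\Big),
\end{equation}
where $e_L(x,\tx)=\E[g_{\sigma_L(x)}(U)g_{\sigma_L(\tx)}(V)]/(\sigma_{L+1}(x)\sigma_{L+1}(\tx))$. The kernel $e_L$ is positive semidefinite and $e_L(x,x)=1-\theta_L(x)^2$. Therefore
\[
|e_L(x,\tx)|\le\sqrt{(1-\theta_L(x)^2)(1-\theta_L(\tx)^2)}\le1-\Theta_L(x,\tx).
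\]
It follows that $|\rho_{L+1}-\rho_L|\le C/L^2$ and $1\pm\rho_{L+1}\ge\Theta_L(1\pm\rho_L)$. Hence $\rho_L$ converges uniformly to a limit $k$, and
\begin{equation}\label{eq:rho}
|\rho_L-k|\le C/L,\qquad 1\pm\rho_L\ge\tau(1\pm\rho_J)\quad\text{for }L\ge J\ge1 .
\end{equation}
Each $\rho_L$ is continuous and positive semidefinite with unit diagonal, so the same holds for $k$.

\begin{proof}[Proof of part (a)]
Let $x\ne\tx$. We claim that $|\rho_1(x,\tx)|<1$. Indeed, $\Sigma^{(1)}(x,\tx)=\E[\phi(\bv^Tx)\phi(\bv^T\tx)]$ for a standard Gaussian vector $\bv$. Equality in the Cauchy--Schwarz inequality would give a number $b$ with $\phi(\bv^Tx)=b\,\phi(\bv^T\tx)$ for almost all $\bv$, and so for all $\bv$ by continuity. Taking $\bv=0$ gives $b=1$, because $\phi(0)>0$. As $\phi$ is injective, this forces $x=\tx$.

Lemmas~\ref{lem:layer} and~\ref{lem:variance} and Eqs.~\eqref{eq:theta} and~\eqref{eq:rho} now yield
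\begin{equation}\label{eq:offdiag}
|D_L(x,\tx)-1|\le\frac{C}{L^2\sqrt{1-\rho_1(x,\tx)^2}} .
\end{equation}
By Lemma~\ref{lem:scalar}(a), $T_L(x,\tx)/L\to k(x,\tx)$.

On the diagonal, Eq.~\eqref{eq:moments} and Lemma~\ref{lem:variance} give $a=O(1/L)$ and $\Var(w(U))=\kappa\gamma/\sigma_L+O(L^{-2})$. Thus
\begin{equation}\label{eq:diag}
\tau\le D_L(x,x)=1+\frac\kappa L+O\Big(\frac{\log 2L}{L^2}\Big),
\end{equation}
with a constant that may depend on $\|x\|$. By Lemma~\ref{lem:scalar}(b), $T_L(x,x)/L$ tends to $1/(1-\kappa)=1+\lambda$ if $\kappa<1$, and to infinity otherwise. Since $\sigma_L(x)\sigma_L(\tx)\sim\gamma^2L^2$, part (a) follows.
\end{proof}

\begin{proof}[Proof of part (b)]
We reduce the claim to the half-space argument of Cybenko~\cite{Cybenko}. Let $\omega=\sigma_2^{-1}\prod_{L\ge2}\theta_L$. This function is continuous, and $0<\omega(x)\le1/\sigma_2(x)\le C/(1+\|x\|)$. Unrolling the first recursion in Eq.~\eqref{eq:normalized} from $L=2$ shows that $k(x,\tx)-\omega(x)\omega(\tx)\Sigma^{(2)}(x,\tx)$ is positive semidefinite.

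Suppose that $u\in L^2(\mu)$ is orthogonal to $\cH$, and put $d\nu=\omega u\,d\mu$. Then $\sigma_2(x)$ and $1+\|x\|$ are $|\nu|$-integrable, and
\[
0\le\iint\Sigma^{(2)}\,d\nu\,d\nu\le\iint k(x,\tx)u(x)u(\tx)\,d\mu(x)\,d\mu(\tx)=0 .
\]
Let $\cH_j$ be the RKHS of $\Sigma^{(j)}$. The element $\int\Sigma^{(2)}(x,\cdot)\,d\nu(x)$ of $\cH_2$ has norm zero. So every function in $\cH_2$ integrates to zero against $\nu$.

Let $\xi$ be a centered Gaussian process with covariance $\Sigma^{(1)}$. Then $x\mapsto\phi(\xi(x))$ is a feature map for $\Sigma^{(2)}$. Each $h\in\cH_1$ has the form $h(x)=\E[\xi(x)Q]$, with $Q$ in the closed linear span of the process. Under the measure with density $e^{Q-\E[Q^2]/2}$, the variable $\xi(x)$ has law $\mathcal N(h(x),\sigma_1(x)^2)$. Therefore $\cH_2$ contains the function
\[
\E\big[\phi(\xi(x))e^{Q-\E[Q^2]/2}\big]=h(x)+\E\big[g(\sigma_1(x)Z+h(x))\big],
\]
and so
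\begin{equation}\label{eq:annihilate}
\int\Big(h(x)+\E\big[g(\sigma_1(x)Z+h(x))\big]\Big)\,d\nu(x)=0 .
\end{equation}
Since $g$ is Lipschitz, Eq.~\eqref{eq:annihilate} extends to all $h$ in the closure of $\cH_1$ in $L^1(|\nu|)$.

This closure contains $x\mapsto\phi(\bv^Tx)$ for every $\bv$. To see this, average $\phi(\mathbf u^Tx)$ over $\mathbf u$ in the ball of radius $\delta$ about $\bv$. The result lies in $\cH_1$ and differs from $\phi(\bv^Tx)$ by at most $C\delta\|x\|$. Taking $\bv=0$ gives the constants, and the limit of $\phi(t\bv^Tx)/t$ as $t\to\infty$ gives the linear functions.

We may thus put $h(x)=t(\bv^Tx+b)$ in Eq.~\eqref{eq:annihilate}. The integral of the first term is linear in $t$ and that of the second is bounded, so both vanish. Letting $t\to\infty$ in the second gives $\nu\{x:\bv^Tx+b>0\}=0$ whenever $|\nu|\{x:\bv^Tx+b=0\}=0$. For each $\bv$ this excludes only countably many $b$. Hence all one-dimensional projections of $\nu$ vanish, and so does its Fourier transform. We conclude that $\nu=0$ and $u=0$.
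\end{proof}

\noindent\textbf{The recursion on the sphere.} For unit vectors, $\sigma_L$ and $\theta_L$ do not depend on the input, and $\rho_L$ and $k$ are functions of $z=x^T\tx$. We have $\rho_0(z)=z$ and $\rho_{L+1}=F_L\circ\rho_L$, where
\[
F_L(z)=\sigma_{L+1}^{-2}\,\E[\phi(U)\phi(V)]
\]
and $(U,V)$ has variances $\sigma_L^2$ and correlation $z$. By~\cite[Lemma 11]{Daniely}, $F_L$ is a power series whose coefficients are the squared Hermite coefficients of $\phi(\sigma_L\,\cdot)/\sigma_{L+1}$, and $F_L'(z)=\sigma_L^2\sigma_{L+1}^{-2}\E[\phi'(U)\phi'(V)]$. These coefficients sum to $1$, and the linear one is $\theta_L^2$.

The coefficient vectors of $\rho_L$ are therefore probability vectors, and consecutive ones differ by at most $2(1-\theta_L^2)$ in $\ell^1$. By Eq.~\eqref{eq:theta},
\begin{equation}\label{eq:series}
k(z)=\sum_{j\ge0}p_jz^j,\qquad p_j\ge0,\qquad\sum_jp_j=1 .
\end{equation}
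The constant and linear coefficients of $\rho_1=F_0$ are positive, and $F_0'(1)<\infty$. Hence
\begin{equation}\label{eq:first}
1-\rho_1(z)\asymp1-z\qquad\text{and}\qquad 1+\rho_1(z)\ge c\qquad\text{on }[-1,1].
\end{equation}
For $L\ge1$ we have three further estimates:
\begin{align}
&F_L'(1)\ge\tau\quad\text{and}\quad P_L:=\textstyle\prod_{j=1}^{L-1}F_j'(1)\asymp L^\kappa,\label{eq:F1}\\
&|F_L'(z)-1|\le CL^{-2}(1-z^2)^{-1/2}\quad\text{for }|z|<1,\label{eq:F2}\\
&0\le F_L'(1)-F_L'(z)\le C\sqrt{1-z}\quad\text{for }0\le z\le1 .\label{eq:F3}
\end{align}
Eq.~\eqref{eq:F1} follows from $F_L'(1)=D_L(x,x)$, Eq.~\eqref{eq:diag} and Lemma~\ref{lem:scalar}(b). Eq.~\eqref{eq:F2} follows from Lemmas~\ref{lem:layer} and~\ref{lem:variance} and Eq.~\eqref{eq:theta}.

For Eq.~\eqref{eq:F3}, note that the difference equals $\frac12\sigma_L^2\sigma_{L+1}^{-2}\E[(w(U)-w(V))^2]$. The variables $U_\pm=(U\pm V)/2$ are independent, the density of $U_+$ is at most $1/\sigma_L$, and $\E|U_-|\le\sigma_L\sqrt{1-z}$. As $w$ has bounded variation, $\int(w(t+b)-w(t-b))^2\,dt\le C|b|$. Conditioning on $U_-$ gives the bound.

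\begin{proof}[Proof of part (c)]
Since $\|x-\tx\|^2=2(1-z)$, we must show that $1-k(1-u)\asymp u^s$ for $0<u\le2$. For $u\ge1$ this follows from Eqs.~\eqref{eq:rho} and~\eqref{eq:first}. Let $u\le1$ and put $u_L=1-\rho_L(1-u)\in[0,1]$. Then $u_1\asymp u$ and
\[
u_{L+1}=\int_{1-u_L}^1F_L'(z)\,dz\le F_L'(1)u_L,\qquad\text{so}\qquad u_L\le CL^\kappa u .
\]

For the upper bound, take $J=\lceil u^{-1/(2+\kappa)}\rceil$. Then $u_J\le Cu^s$ and $1/J\le u^{s/2}$. By Eq.~\eqref{eq:F2}, $u_{L+1}\le u_L+CL^{-2}\sqrt{u_L}$, and hence $\sqrt{u_{L+1}}\le\sqrt{u_L}+CL^{-2}$. Summing over $L\ge J$ gives
\[
\sqrt{1-k(1-u)}\le\sqrt{u_J}+C/J\le Cu^{s/2}.
\]

For the lower bound, Eqs.~\eqref{eq:F1} and~\eqref{eq:F3} give $u_{L+1}\ge F_L'(1)u_L(1-C_0\sqrt{u_L})$ for a constant $C_0$. Now take $J=\lceil\delta u^{-1/(2+\kappa)}\rceil$. Then
\[
\sum_{L=1}^{J-1}C_0\sqrt{u_L}\le C\sqrt u\,(J-1)^{1+\kappa/2}\le C\delta^{1+\kappa/2}\le\tfrac12
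\]
if $\delta$ is a small enough constant. Therefore $u_J\ge P_Ju_1/2\ge cu^s$. By Eq.~\eqref{eq:rho}, $1-k(1-u)\ge\tau u_J$, which finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two standard facts. First, the function $h_n$ in Eq.~\eqref{eq:limit} minimizes
\begin{equation}\label{eq:objective}
\sum_{x\in\cX}(h(x)-\bar y(x))^2+\lambda\|h\|_\cH^2\qquad\text{over }h\in\cH .
\end{equation}
Second, if a classifier $m$ equals $\sign\hat f$ wherever $\hat f\ne0$, then
\begin{equation}\label{eq:plugin}
\cE(m)=\int|f|\,\mathbf 1\{mf<0\}\,d\mu\le\|\hat f-f\|_\mu .
\end{equation}

Let $A$ be the countable set of atoms of $\mu$. Almost surely, only points of $A$ are repeated in a sample. Define
\[
\delta_N=\inf_{\mathcal V}\int\dist(k(x,\cdot),\mathcal V)^2\,d\mu(x),
\]
where $\mathcal V$ ranges over subspaces of $\cH$ of dimension at most $N$. Since $k$ is continuous, $\cH$ is separable. Dominated convergence then gives $\delta_N\to0$.

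Let $\zeta_1\ge\zeta_2\ge\cdots$ be the eigenvalues of the Gram matrix of $k$ on a sample of size $n$, with or without repeated points removed. Then
\begin{equation}\label{eq:tail}
\E\sum_{j>N}\zeta_j\le n\delta_N .
\end{equation}
Indeed, projecting the vectors $k(X_i,\cdot)$ onto $\mathcal V$ and $\mathcal V^\perp$ splits the Gram matrix into two positive semidefinite parts. The first has rank at most $N$. By Weyl's inequalities, $\sum_{j>N}\zeta_j$ is at most the trace of the second.

\begin{lemma}\label{lem:oracle}
Let $\kappa<1$ and $\E[Y^2]<\infty$. For all $h\in\cH$, $N\ge1$ and $M>0$,
\begin{align*}
\E\|f_n-f\|_\mu^2\le{}&\frac1{\kappa^2}\bigg(\|h-f\|_\mu^2+\frac{\lambda\|h\|_\cH^2}{n}+M\Big(\frac Nn+\frac{\delta_N}{\lambda}\Big)+\int(v-M)_+\,d\mu\bigg)\\
&+2\sum_{x\in A}v(x)\min\Big(\mu\{x\},\frac1n\Big).
\end{align*}
\end{lemma}

\begin{proof}
Draw $n+1$ examples, and let $f^{-i}$ be the predictor in Eq.~\eqref{eq:limit} trained without the $i$th. By exchangeability,
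\[
(n+1)\,\E\|f_n-f\|_\mu^2=\E\sum_{i=1}^{n+1}\big(f^{-i}(X_i)-f(X_i)\big)^2 .
\]
In this proof $\cX$, $\bar y$ and $G$ refer to all $n+1$ examples. Given the inputs, the values $\bar y(x)$ are independent, with mean $f(x)$ and variance at most $v(x)$.

\emph{Repeated inputs.} Suppose that $x$ occurs $j\ge2$ times. For each $i$ with $X_i=x$, the value $f^{-i}(x)$ is the average of the other $j-1$ labels at $x$. Together these indices contribute $jv(x)/(j-1)\le2v(x)$ to the conditional expectation of the sum. An atom $x$ occurs in the sample with probability at most $\min((n+1)\mu\{x\},1)$. After division by $n+1$, this gives the last term of the bound.

\emph{Inputs that occur once.} Let $B=(G+\lambda I)^{-1}$ and $S=GB=I-\lambda B$. If $x=X_i$ occurs once, block inversion of $G+\lambda I$ gives $\bar y(x)-f^{-i}(x)=(B\bar y)_x/B_{xx}$. Equivalently,
\[
f^{-i}(x)=\frac1{1-S_{xx}}\sum_{\tx\in\cX\setminus\{x\}}S_{x\tx}\,\bar y(\tx).
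\]
Since $B_{xx}\ge1/(G+\lambda I)_{xx}=1/(1+\lambda)$, we have $1-S_{xx}\ge\lambda/(1+\lambda)=\kappa$. Let $f_\cX$ be the vector of values of $f$ on $\cX$. The conditional bias of $f^{-i}(x)$ is $-((I-S)f_\cX)_x/(1-S_{xx})$. Adding squared biases and variances, we find that these indices contribute at most
\[
\frac1{\kappa^2}\Big(\|(I-S)f_\cX\|^2+\sum_{x\in\cX}(S^2)_{xx}\,v(x)\Big).
\]

The vector $Sf_\cX$ lists the values of the minimizer of Eq.~\eqref{eq:objective} when $\bar y$ is replaced by $f_\cX$. Hence
\[
\|(I-S)f_\cX\|^2\le\sum_{i=1}^{n+1}(h(X_i)-f(X_i))^2+\lambda\|h\|_\cH^2 .
\]
Since $0\preceq S^2\preceq S\preceq I$, the variance term is at most $M\tr S+\sum_i(v(X_i)-M)_+$. Finally, $\tr S=\sum_j\zeta_j/(\zeta_j+\lambda)$, so Eq.~\eqref{eq:tail} gives $\E\tr S\le N+(n+1)\delta_N/\lambda$. Take expectations and divide by $n+1$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $n\to\infty$ in Lemma~\ref{lem:oracle}. The sum over atoms tends to zero by dominated convergence, because $\int v\,d\mu<\infty$. Then let $N\to\infty$, and then $M\to\infty$. What remains is $\kappa^{-2}\|h-f\|_\mu^2$, which can be made arbitrarily small by Theorem~\ref{thm:kernel}(b).
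\end{proof}

\begin{proof}[Proof of part (a)]
By Eq.~\eqref{eq:plugin}, it suffices to show that $\|[f_n]-f\|_\mu\to0$ almost surely. At each atom $x$, Eq.~\eqref{eq:limit} and the strong law of large numbers give $f_n(x)\to f(x)$. By dominated convergence, the contribution of $A$ tends to zero. Outside $A$ we have $f_n=h_n$ $\mu$-almost everywhere. It remains to prove that
\begin{equation}\label{eq:goal}
\int_{A^c}([h_n]-f)^2\,d\mu\to0\qquad\text{almost surely.}
\end{equation}

\emph{Step 1: a uniform law of large numbers.} Comparing with $h=0$ in Eq.~\eqref{eq:objective} gives $\|h_n\|_\cH^2\le n/\lambda$. Let $\ell_h(x,y)=\mathbf 1\{x\notin A\}([h(x)]-y)^2$. This loss takes values in $[0,4]$ and is $4$-Lipschitz in $h(x)$. Put
\[
W_n=\sup_{\|h\|_\cH^2\le n/\lambda}\Big|\frac1n\sum_{i=1}^n\ell_h(X_i,Y_i)-\E[\ell_h(X,Y)]\Big| .
\]
As $h$ ranges over this ball, the vectors $n^{-1/2}(h(X_i))_{i\le n}$ fill an ellipsoid with semi-axes $\sqrt{\zeta_j/\lambda}$, where $\zeta_j\le n$ are the eigenvalues of the full Gram matrix.

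Fix $\epsilon>0$ and let $b_j=\sqrt{\zeta_j/\lambda}/\epsilon$. By comparison of volumes, the section spanned by the axes with $b_j\ge1$ has an $\epsilon$-net of size $\Pi_n\le\prod_{b_j\ge1}3b_j$. This is a $2\epsilon$-net of the whole ellipsoid. Since $\log3b\le2b^2$ for $b\ge1$, Eq.~\eqref{eq:tail} gives, for every $N$,
\[
\E\log\Pi_n\le N\log\Big(1+\frac{3\sqrt{n/\lambda}}{\epsilon}\Big)+\frac{2n\delta_N}{\lambda\epsilon^2}.
\]
Thus $\E\log\Pi_n=o(n)$. Symmetrization and the maximal inequality for finitely many Rademacher sums yield
\[
\E W_n\le2\Big(8\epsilon+4\sqrt{2\,\E\log(2\Pi_n)/n}\Big).
\]
As $\epsilon$ was arbitrary, $\E W_n\to0$. Changing one example changes $W_n$ by at most $4/n$. McDiarmid's inequality therefore gives $\mathbb P(W_n>\E W_n+\epsilon)\le e^{-n\epsilon^2/8}$. By the Borel--Cantelli lemma, $W_n\to0$ almost surely.

\emph{Step 2: comparison with a fixed function.} Fix $h\in\cH$, which is bounded because $k$ is. Inputs outside $A$ are distinct, and clipping does not increase the loss. By the minimality of $h_n$,
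\[
\sum_{i=1}^n\ell_{h_n}(X_i,Y_i)\le\sum_{i:X_i\notin A}(h(X_i)-Y_i)^2+(1+\|h\|_\infty)^2\,|\cX\cap A|+\lambda\|h\|_\cH^2 .
\]
For each finite $A_0\subset A$ we have $|\cX\cap A|\le|A_0|+\#\{i:X_i\in A\setminus A_0\}$. Hence $|\cX\cap A|/n\to0$ almost surely. Divide the display by $n$, apply Step 1 and the strong law, and subtract $\int_{A^c}v\,d\mu$ from both sides. This gives
\[
\limsup_{n\to\infty}\int_{A^c}([h_n]-f)^2\,d\mu\le\|h-f\|_\mu^2\qquad\text{almost surely.}
\]
By Theorem~\ref{thm:kernel}(b), we may let $h$ run through a sequence that converges to $f$. This proves Eq.~\eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

It is known that a fixed ridge gives the minimax rate at smoothness $s$ when the RKHS is a Sobolev space of order $s+d/2$; see~\cite{Kanagawa}. Rates for kernel methods in terms of covering numbers of the support appear in~\cite{HammSteinwart}. We prove what we need directly, beginning with the spectrum of $k$. In this section, constants may also depend on $d,d_0,\beta$ and $M$.

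\begin{lemma}\label{lem:spectrum}
Let $\Lambda_\ell$ be the eigenvalue of $k$ on spherical harmonics of degree $\ell$, with respect to the uniform distribution on $\cS^d$. Then $\Lambda_\ell\ge c(1+\ell)^{-2s-d}$.
\end{lemma}

\begin{proof}
We first show that the coefficients in Eq.~\eqref{eq:series} of each parity carry enough mass. For $z\in[-1,0]$, Eqs.~\eqref{eq:rho} and~\eqref{eq:first} give $1-\rho_L(z)^2\ge c$ for all $L\ge1$. By Eq.~\eqref{eq:F2} and the chain rule, $|\rho_L'(z)|\le C$. So $k$ is Lipschitz on $[-1,0]$.

Let $\mathcal P$ be the set of even or the set of odd non-negative integers. By Theorem~\ref{thm:kernel}(c), and because $s<1$,
\[
\sum_{j\in\mathcal P}p_j\big(1-(1-u)^j\big)=\frac{1-k(1-u)}2\pm\frac{k(-1)-k(-1+u)}2\ge cu^s
\]
for all small $u>0$. Since $1-(1-u)^j\asymp\min(1,ju)$ for $0<u\le1$, there are $c_1,C_1,u_0>0$ with
\[
\sum_{j\in\mathcal P}p_j\min(1,ju)\ge c_1u^s\quad(u\le u_0),\qquad
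\sum_{j}p_j\min(1,ju)\le C_1u^s\quad(u\le1).
\]
Let $J\ge1$ and $R\ge\max(1,1/u_0)$, and apply the first inequality at $u=1/(RJ)$. By the second inequality at $u=1/J$, the terms with $j<J$ total at most $C_1R^{-1}J^{-s}$. By the second inequality at $u=1/(R^2J)$, those with $j>R^2J$ total at most $C_1R^{-2s}J^{-s}$. For a large enough constant $R$, we obtain
\begin{equation}\label{eq:block}
\sum_{j\in\mathcal P,\ J\le j\le R^2J}p_j\ge\big(c_1R^{-s}-C_1R^{-1}-C_1R^{-2s}\big)J^{-s}\ge cJ^{-s}.
\end{equation}

By the Funk--Hecke formula (see~\cite{AM}), the eigenvalue of the kernel $(x^T\tx)^j$ in degree $\ell$ is
\[
2^{-j}\binom{j}{(j+\ell)/2}\,\frac{\Gamma\big(\frac{d+1}2\big)\,\Gamma\big(\frac{j+\ell}2+1\big)}{\Gamma\big(\frac{j+\ell+d+1}2\big)}
\]
if $j-\ell$ is even and non-negative, and is zero otherwise. For $j\ge(1+\ell)^2$, Stirling's formula bounds this expression below by $cj^{-1/2}j^{-(d-1)/2}=cj^{-d/2}$. Now apply Eq.~\eqref{eq:block} with $J=(1+\ell)^2$ and with $\mathcal P$ the parity class of $\ell$.
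\end{proof}

\begin{lemma}\label{lem:approx}
Under the assumptions of Theorem~\ref{thm:rates}, for each $r\in(0,1]$ there is $h\in\cH$ with $\|h-f\|_\mu\le Cr^\beta$ and $\|h\|_\cH^2\le Cr^{2\beta-2s-d_0}$.
\end{lemma}

\begin{proof}
We may work in the RKHS of $k$ restricted to $\cS^d$, since its elements extend to $\cH$ with the same norm. Fix an integer $p$ with $4p\ge2s+d$. The spherical Laplacian $\Delta$ has eigenvalues $-\ell(\ell+d-1)$. For $t\in(0,1]$, considering $\ell\le1/t$ and $\ell>1/t$ separately gives
\[
(1+\ell)^{2s+d}\le Ct^{-2s-d}\big(1+t^{4p}(\ell(\ell+d-1))^{2p}\big).
\]
By Mercer's theorem and Lemma~\ref{lem:spectrum}, every smooth $\psi$ on $\cS^d$ therefore satisfies
\begin{equation}\label{eq:sobolev}
\|\psi\|_\cH^2\le Ct^{-2s-d}\big(\|\psi\|_{L^2(\cS^d)}^2+t^{4p}\|\Delta^p\psi\|_{L^2(\cS^d)}^2\big).
\end{equation}

Let $\Omega$ be the support of $\mu$. Extend $f$ from $\Omega$ to $\R^{d+1}$, keeping its bound and its H\"older constant (McShane's extension, truncated). Let $r_i=2^{-i}$, and let $\eta_i$ be a fixed smooth probability density on the unit ball, rescaled to radius $r_i$. Let $\chi_i$ be the convolution of $\eta_i$ with the indicator of the $r_i$-neighborhood of $\Omega$. Then $\chi_i=1$ on $\Omega$, and $\chi_i=0$ outside the $2r_i$-neighborhood. Put
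\[
\psi_0=\chi_0\,(f*\eta_0),\qquad \psi_i=\chi_i\,(f*\eta_i-f*\eta_{i-1})\quad(i\ge1).
\]

For $i\ge1$, the function $\eta_i-\eta_{i-1}$ and all its derivatives have integral zero. The H\"older condition and the Leibniz rule thus give $|\partial^\alpha\psi_i|\le Cr_i^{\beta-|\alpha|}$ for $|\alpha|\le2p$. The same holds for $i=0$ because $f$ is bounded. By the covering assumption, the support of $\psi_i$ meets $\cS^d$ in a set of measure at most $Cr_i^{d-d_0}$. Eq.~\eqref{eq:sobolev} with $t=r_i$ now gives
\[
\|\psi_i\|_\cH^2\le Cr_i^{2\beta-2s-d_0}.
\]

Choose $J$ with $r/2<r_J\le r$, and let $h=\sum_{i\le J}\psi_i$. On $\Omega$ the sum telescopes to $f*\eta_J$, which is within $Mr^\beta$ of $f$. Since $2\beta-2s-d_0<0$, the bounds on $\|\psi_i\|_\cH$ grow geometrically, and their sum is at most a constant times the last one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
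Let $r=n^{-1/(2s+d_0)}$, and cover the support of $\mu$ by $N\le Mr^{-d_0}$ balls of radius $r$ with centers $x_1,\dots,x_N\in\cS^d$. By Theorem~\ref{thm:kernel}(c),
\[
\|k(x,\cdot)-k(x_j,\cdot)\|_\cH^2=2(1-k(x,x_j))\le C\|x-x_j\|^{2s}.
\]
Taking $\mathcal V$ to be the span of the functions $k(x_j,\cdot)$ shows that $\delta_N\le Cr^{2s}$. There are no atoms and $v\le M$, so Lemmas~\ref{lem:oracle} and~\ref{lem:approx} give
\[
\E\|f_n-f\|_\mu^2\le C\Big(r^{2\beta}+\frac{r^{2\beta-2s-d_0}}n+\frac{r^{-d_0}}n+r^{2s}\Big)\le Cr^{2\beta}.
\]
The bound for classification follows from Eq.~\eqref{eq:plugin} and Jensen's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
On the sphere, $K^{(L)}$ is a constant multiple of $T_L/L$, so both kernels give the same predictor. Eq.~\eqref{eq:diag} and Lemma~\ref{lem:scalar}(b) give
\[
|T_L(x,x)/L-(1+\lambda)|\le CL^{\kappa-1}.
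\]
Since $T_L$ is positive semidefinite, it follows that $|T_L(x,\tx)|\le CL$. For $x\ne\tx$, Eq.~\eqref{eq:first} gives $1-\rho_1^2\ge c\|x-\tx\|^2$. Eqs.~\eqref{eq:normalized}--\eqref{eq:offdiag} then yield $|T_{L+1}-T_L-k|\le C/(L\|x-\tx\|)$. Summing over the layers,
\[
\Big|\frac{T_L(x,\tx)}L-k(x,\tx)\Big|\le\frac{C\log2L}{L\|x-\tx\|}\le\frac{CL^{\kappa-1}}{\|x-\tx\|}.
\]
At depth $L_n$, the error on the diagonal and the error for pairs at distance at least $q_n$ are thus at most $\delta=C/n^3$.

We may assume that $n\delta\le\lambda/2$, since smaller $n$ are covered by enlarging the constant in the theorem. The Gram matrix $\hat G$ of $T_{L_n}/L_n$ on $\cX$ is then within $n\delta$ of $G+\lambda I$ in operator norm. Hence
\[
\|\hat G^{-1}\|\le2/\lambda,\qquad\|\hat G^{-1}-(G+\lambda I)^{-1}\|\le2n\delta/\lambda^2 .
\]
In particular, $f_n^{(L_n)}=\bar y=f_n$ on $\cX$. The vectors $\bar y$ and $k(\cX,x)$ have norm at most $\sqrt n$. So if $\dist(x,\cX)\ge q_n$, then
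\[
|f_n^{(L_n)}(x)-f_n(x)|\le\frac{2n\delta}{\lambda}+\frac{2n^2\delta}{\lambda^2}\le\frac Cn .
\]

It remains to bound the probability that a test input $X_{n+1}$ satisfies $0<\dist(X_{n+1},\cX)<q_n$. Call an index $i\le n+1$ \emph{bad} if the distance from $X_i$ to the other $n$ inputs is positive and smaller than every positive distance among those $n$ inputs. A bad input occurs only once, and it belongs to every closest pair of distinct points of the full sample. So at most two indices are bad. By exchangeability, the probability in question is at most $2/(n+1)$. Clipped predictions differ by at most $2$, and the stated inequality follows.

Finally, $|f|\le1$, so
\[
\E\big\|[f_n^{(L_n)}]-f\big\|_\mu^2\le2\,\E\|f_n-f\|_\mu^2+C/n .
\]
The consequences for classification follow from Eq.~\eqref{eq:plugin} and Theorems~\ref{thm:main}(b) and~\ref{thm:rates}.
\end{proof}

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

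\begin{proof}
By continuity, there is a spherical cap in $\cS^d_+$ on which $k(x,\tx)\ge1/2$ for all pairs of points. Let $\mu$ be uniform on this cap. Assign the label $-1$ to a subset of probability $1/4$ and the label $+1$ to the rest. The Bayes error is zero, and the inputs are almost surely distinct.

On the sphere, $K^{(L)}(x,x)$ does not depend on $x$. By Theorem~\ref{thm:kernel}(a) with $\lambda=\infty$, we have $K_n^{(L)}/K^{(L)}(x,x)\to I$. So for every $x$ in the cap that is not a training input,
\[
\lim_{L\to\infty}\frac{K^{(L)}(x,x)}{\gamma^2L^3}\,f_n^{(L)}(x)=\sum_{i=1}^nY_i\,k(X_i,x)\ge\frac12\#\{i:Y_i=1\}-\#\{i:Y_i=-1\}.
\]
The right side, divided by $n$, tends almost surely to $3/8-1/4>0$. For all large $n$ we therefore have $m_n=+1$ $\mu$-almost everywhere, and $\cE(m_n)=1/4$.
\end{proof}

\end{document}
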